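# Federated Learning With Energy Harvesting Devices: Forecast Errors Determine the Price of Decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling $N$ energy harvesting devices for federated learning becomes tractable when the bandwidth constraint is imposed only in expectation. This relaxation can overestimate the number of delivered updates by order $1/\sqrt N$ per device and slot. We ask how much of that gap remains when channels and harvests can be forecast. First, we show that two power control rules can be spliced causally along an energy axis, at a cost that does not depend on the battery capacity. Combined with necklace splitting, this gives a gap of at most $2/N$ under exact forecasts, for every horizon, capacity and finite set of power levels. A polynomial-time version achieves $O(\log N/N)$. Second, we let the forecast fail independently in each slot with probability at most $\epsilon$. For batteries that store at most $k$ transmissions, the gap is at most $2/N+O(k\sqrt{\epsilon/N}\log(2/\epsilon))$, again for every horizon. Finally, we prove a lower bound of order $1/N+\sqrt{\epsilon/N}$. The results allow heterogeneous devices and need no convexity or non-degeneracy assumption.

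## I. Introduction

In wireless federated learning (FL) with energy harvesting (EH) devices, a server decides which devices upload their updates and at what power. Zhang, Cao and Letaief [1] modeled this task as a Markov decision process (MDP) with $N$ devices, $R$ resource blocks and $T$ slots. To avoid the exponential state space, they relaxed the bandwidth constraint, solved one small MDP per device, and truncated excess requests. The same approach was used for EH sensors in [2], and the relaxation goes back to Whittle [3].

The accuracy of such relaxations has been studied extensively for restless bandits. Brown and Smith [4] proved an $O(1/\sqrt N)$ gap per arm, and faster rates hold under non-degeneracy [5]. Yan, Wang and Ying [6] showed that the relaxed value can exceed the optimum by $\Theta(1/\sqrt N)$. They also came within $\tilde O(1/N)$ of the optimum for identical arms, a fixed horizon and a unique relaxed solution. For a recent $O(1/N)$ result in the average-reward setting, see [7].

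Solar energy and the channels of fixed devices are often predictable, and a separate literature assumes that they are known in advance [8], [9]. Its tools require convexity, which fails here because of computation energy, discrete power levels and the packet error curve. For non-convex separable problems, the Shapley–Folkman lemma and its refinements [10]–[12] charge up to one whole device per coupling constraint, which here gives a gap of $T/N$. Thus, even for exact forecasts, the best general bound we know is of order $\min\{T/N,1/\sqrt N\}$. This leaves open whether the square root comes from uncertainty or from the indivisibility of transmissions. We show that it comes from uncertainty. Our contributions are the following.

1) We prove that the relaxed solution can be derandomized at a cost of two packets per slot, whatever the battery capacity. Exact derandomization is known for atomless MDPs [13], whereas our model is finite.

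2) We deduce a gap of $2/N$ under exact forecasts, and give a polynomial-time policy with gap $(2\log_2R+11)/N$.

3) For a per-slot forecast error probability $\epsilon$, we prove a gap of $2/N+O(k\sqrt{\epsilon/N}\log(2/\epsilon))$. This holds even on horizons so long that every device leaves its forecast trajectory.

4) We show that both $1/N$ and $\sqrt{\epsilon/N}$ are necessary. We also show that sampling from the relaxed solution and cancelling excess requests can lose $\Omega(1/\sqrt N)$ under exact forecasts.

We borrow the Hobby–Rice theorem behind necklace splitting [14], [15], rounding by repeated halving [16], and the splitting algorithm of Alon and Graur [17]. Laying items on a line and sacrificing those at the boundaries is reminiscent of [18], and following a simulated state appears in [19]. The new ingredients are the energy-axis splice and the multiscale correction of forecast errors.

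Section II gives the model and Section III the relaxation. Section IV develops splicing, Section V treats recurring errors, and Section VI gives lower bounds. Section VII concludes.

*Notations:* $[n]=\{1,\ldots,n\}$ and $x^+=\max\{x,0\}$. For a subset of the real line, $|\cdot|$ is its length, and for a set of slots or devices it is the cardinality. The symbols $C,C_0,C_1$ denote absolute constants.

## II. System Model

### A. Communication and Energy Model

The *input* of device $n$ in slot $t$ is its channel gain and harvested energy, $(h_{n,t},u_{n,t})$. Inputs take finitely many values and are independent across devices. Unless stated otherwise, their dependence over time is arbitrary. In slot $t$, the server knows the current channels and all earlier inputs.

On channel $h$, device $n$ chooses a power $p$ from a finite set that contains $0$. It spends energy $e_n(h,p)\ge0$ and delivers its update with probability $r_n(h,p)\in[0,1]$. Both vanish at $p=0$. We assume that, on a given channel, distinct powers have distinct energies. This holds for the energy formula of [1], and if quantization merges two positive powers, the less reliable one can be discarded.

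Write $e_{n,t}$ and $r_{n,t}$ for the realized values, and $\beta_{n,t}=\mathbb 1\{p_{n,t}>0\}$. From a known initial level, the battery evolves as
$$b_{n,t+1}=\min\{b_{n,t}-e_{n,t}+u_{n,t},\,b^{\max}\}.$$
A policy must satisfy, in every slot,
$$\text{C1: }\sum_n\beta_{n,t}\le R,\qquad \text{C2: } e_{n,t}\le b_{n,t}\ \text{ for all }n.$$
The *battery depth* is $k=\lceil b^{\max}/e^{\min}\rceil$, where $e^{\min}$ is the smallest energy of a transmission.

### B. Forecast Model

A *forecast* is one fixed input sequence per device. We measure its quality in two ways.

- The *cumulative error* $\bar\epsilon$ is the average, over $n$ and $t$, of the probability that the inputs of device $n$ observed by slot $t$ differ anywhere from the forecast.
- The forecast has *error rate* $\epsilon$ if the inputs are independent across slots and each differs from its forecast with probability at most $\epsilon$.

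The forecast is *exact* if the inputs are deterministic. At a fixed positive error rate, $\bar\epsilon$ may tend to one as $T$ grows.

## III. Problem Formulation

The *throughput* of a policy $\pi$ is $V(\pi)=\mathbb E\sum_{n,t}r_{n,t}$, and $V^*$ is its maximum under C1 and C2. The learning cost in [1] is a positive multiple of $NT-V(\pi)$, so the two objectives are equivalent.

A *rule* for a device is a deterministic causal map from its own inputs to powers that always satisfies C2. A *profile* gives each device a rule. A *mixed profile* $\mu$ gives each device a distribution over rules. Its throughput is $V(\mu)$, and its load in slot $t$ is $\ell_t(\mu)=\sum_n\mathbb E\beta_{n,t}$.

**Problem 1** (Decoupled Relaxation).
$$\overline V=\max_\mu\ \{V(\mu):\ \ell_t(\mu)\le R\ \text{ for all }t\in[T]\}.$$

Once the server's randomness and the other devices' inputs are fixed, any policy acts on device $n$ as a rule. By independence, it therefore induces a feasible mixed profile with the same throughput, so $V^*\le\overline V$. We study the *price of decoupling*
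$$\Delta=\frac{\overline V-V^*}{NT}.$$

**Remark 1.** The relaxation in [1] bounds only the time average of $\ell_t$, although the proof of [1, Theorem 5] uses $\ell_t\le R$ for each $t$. The per-slot form is needed. Take $T=2$, $R=N/2$, batteries that are always full, and one positive power with success probabilities $\rho_1>\rho_2>0$ in the two slots. The time-averaged solution schedules everyone in slot 1 and nobody in slot 2. After truncation, it loses $\rho_2/4$ per device and slot for every even $N$.

Define the *score* of a mixed profile by
$$\Gamma(\mu)=V(\mu)-\sum_t(\ell_t(\mu)-R)^+ .$$
To execute a profile $a$, each device simulates its rule on a virtual battery and requests the prescribed power. If the set $\Omega_t$ of requesting devices is too large, the server cancels $|\Omega_t|-R$ requests. Cancellations leave the real batteries at least as full as the virtual ones, so C2 holds. Since $\mathbb E(X-\mathbb EX)^+\le\frac12\sqrt{\operatorname{Var}X}$, the resulting throughput is at least
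$$V(a)-\sum_t\mathbb E(|\Omega_t|-R)^+\ \ge\ \Gamma(a)-\frac12\sum_t\sqrt{\operatorname{Var}|\Omega_t|}.\tag{1}$$

## IV. Splicing Along the Energy Axis

In this section, we remove the part of the variance in (1) that comes from the random choice of rules.

### A. Splicing Two Rules

Switching from one rule to another at a given time can cost a full battery of transmissions. We switch at a given amount of energy instead.

Fix a device, two rules $a,a'$ and an input sequence. Under $a$, energy leaves the battery in $2T$ *withdrawals*, which alternate between consumption and overflow:
$$y_{2t-1}=e_t,\qquad y_{2t}=(b_t-e_t+u_t-b^{\max})^+.$$
Define $y'_i$ likewise for $a'$, and put
$$U_i=\sum_{j\le i}(y_j-y'_j)^+,\qquad D_i=\sum_{j\le i}(y'_j-y_j)^+ .$$
Give withdrawal $i$ the interval $I_i=[U_{i-1},U_i)$ if $y_i\ge y'_i$, and $I_i=[D_{i-1},D_i)$ otherwise. These intervals form two families, each pairwise disjoint. All lie in $[0,2Tb^{\max})$, because $|y_i-y_i'|\le b^{\max}$.

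Let $S$ be a finite union of intervals that does not depend on the inputs. Set $\theta_i=|S\cap I_i|/|I_i|$, with $\theta_i=1$ if $I_i$ is empty. In slot $t$, the *splice* $a_S$ uses

- the power of $a$ if $\theta_{2t-1}=1$;
- the power of $a'$ if $\theta_{2t-1}=0$;
- whichever of the two needs less energy otherwise.

In the last case, the slot is *split*. If $I_{2t-1}$ is empty, the two powers coincide.

**Lemma 1.** *The splice $a_S$ is a rule. On every input sequence, each boundary point of $S$ splits at most two slots.*

*Proof.* The interval $I_{2t-1}$ is known in slot $t$, so $a_S$ is causal. A split slot has a boundary point of $S$ in the interior of its interval. Each point lies in at most one interval of each family, which gives the count.

It remains to verify C2. Let $\hat y_i=\theta_iy_i+(1-\theta_i)y'_i\ge0$, and let $Y_i,Y'_i,\hat Y_i$ be the partial sums of $y,y',\hat y$. Then
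$$\hat Y_i-Y'_i=|S\cap[0,U_i)|-|S\cap[0,D_i)|.$$
The right side lies between $0$ and $U_i-D_i=Y_i-Y'_i$. Hence $\hat Y_i$ lies between $Y_i$ and $Y'_i$.

Put $H_t=b_1+\sum_{s<t}u_s$. Energy causality and the battery capacity give
$$Y_{2t-1}\le H_t,\qquad H_{t+1}-Y_{2t}\le b^{\max}.$$
The same inequalities hold for $Y'$, and therefore for $\hat Y$. So $\hat b_t=H_t-\hat Y_{2t-2}$ satisfies
$$\hat y_{2t-1}\le\hat b_t,\qquad \hat b_{t+1}\le\min\{\hat b_t-\hat y_{2t-1}+u_t,\ b^{\max}\}.$$
The splice spends at most $\hat y_{2t-1}$ in slot $t$. By induction, its battery holds at least $\hat b_t$, which proves C2. ∎

### B. Derandomization and Accurate Forecasts

Lemma 1 turns a pair of rules into a necklace that can be cut anywhere at bounded cost. After the necklaces of all devices are joined, $T$ cuts balance the loads of all $T$ slots.

**Theorem 1.** *For every mixed profile $\mu$, there is a profile $a$ with*
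$$\Gamma(a)\ge\Gamma(\mu)-2T.$$
*Every device to which $\mu$ assigns a single rule keeps that rule.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *For any forecast with cumulative error $\bar\epsilon$,*
$$\Delta\le\frac2N+\frac12\sqrt{\frac{\bar\epsilon}{N}}.\tag{2}$$
*Suppose further that the channels are Markov, the harvests are independent over time and of the channels, and all amounts of energy are integers. The distributions may vary with time. Then a randomized policy $\pi$, computable and executable in time polynomial in the instance size and $b^{\max}$, satisfies*
$$\frac{\overline V-V(\pi)}{NT}\le\frac{2\log_2R+11}{N}+\frac12\sqrt{\frac{\bar\epsilon}{N}}.\tag{3}$$

*Proof.* Under a profile, $\beta_{n,t}$ is constant on the event that the observed inputs of device $n$ match the forecast. Its variance is thus at most the probability of a mismatch. Independence gives $\sum_t\operatorname{Var}|\Omega_t|\le\bar\epsilon NT$. Now (2) follows from (1), Theorem 1 and the Cauchy–Schwarz inequality. Appendix B constructs a random profile with expected score at least $\overline V-(2\log_2R+11)T$, which gives (3). ∎

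**Remark 2.** Under an exact forecast, the relaxation is accurate to two packets per slot. This fails for general deterministic devices, even if they can always idle. Let $R=N/2$, and index the slots by $v\in\{\pm1\}^N$. Suppose that device $n$ picks a sign once and can transmit in slot $v$ only if that sign is $v_n$. Random signs fill every slot in expectation. Any fixed choice leaves $\mathbb E(R-\mathrm{Bin}(N,\frac12))^+=\Omega(\sqrt N)$ blocks unused in an average slot.

## V. Forecasts With Recurring Errors

A battery can remember an error indefinitely. For example, a device that transmits in alternate slots changes phase after a missed harvest. After about $1/\epsilon$ slots, the requests of a fixed profile may therefore fluctuate by order $\sqrt N$. Undoing every error costs order $\epsilon N$ packets per slot. The next theorem improves on both options.

**Theorem 3.** *If the forecast has error rate $\epsilon\in(0,1]$ and the battery depth is $k$, then for every $T$,*
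$$\Delta\le\frac2N+Ck\sqrt{\frac\epsilon N}\,\log_2\frac2\epsilon .$$

*Proof.* See Appendix D. ∎

The proof rests on two lemmas and a recursive policy.

### A. Correcting a Few Devices

The first lemma bounds the cost of giving a device a new rule.

**Lemma 2.** *Suppose that a device's requests over consecutive slots would satisfy C2 from a full battery. If unaffordable requests are cancelled, then at most $k$ such cancellations occur, whatever the initial level and whichever other requests are cancelled.*

*Proof.* Consider the positive part of the difference between the virtual battery, started full, and the real battery. This deficit is at most $b^{\max}$ and never increases. A request is unaffordable only if the deficit is positive. Cancelling it removes the deficit or lowers it by at least $e^{\min}$. ∎

The second lemma shows that few devices need a new rule. Its bound does not depend on the magnitudes of the vectors or on the sizes of their supports.

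**Lemma 3.** *Let $X_1,\ldots,X_N$ be independent random vectors in $\mathbb R^d$ with finite supports $\mathcal X_n$. Suppose that each takes some value with probability at least $1-q$. For every realization, there are distributions $\nu_n$ on $\mathcal X_n$ whose means sum to $\sum_n\mathbb EX_n$, such that*
$$\mathbb E\,\#\{n:\nu_n\text{ is not the point mass at }X_n\}\le d+C_0\sqrt{qNd}.$$

*Proof.* See Appendix C. ∎

### B. Policy Development

For an interval $I$ of slots, a *rule on $I$* is a rule of the system restricted to $I$. It starts from the true initial level if $1\in I$, and from a full battery otherwise. Let $\Gamma_I$ be the score on $I$.

Once the inputs before $I$ are fixed, a rule on a longer interval restricts to a rule on $I$. Averaging over those inputs gives a mixed profile on $I$. Because inputs are independent over time, this mixed profile has the same loads and throughput in $I$ as the original one.

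Let $\tau_0\in[N,2N)$ be a power of two, and divide the horizon into blocks of $\tau_0$ slots. Restrict an optimal solution of Problem 1 to each block, and apply Theorem 1 to obtain a profile. Then run Algorithm 1 on each block, ignoring slots after $T$.

> **Algorithm 1:** $\mathrm{Run}(I,a)$, for a dyadic interval $I$ and a profile $a$ on $I$.
>
> 1. If $I$ is one slot, issue the requests of $a$, cancel the unaffordable ones, truncate the rest to at most $R$, and return.
> 2. Split $I$ into halves $I^-,I^+$ of length $\tau$. Call $\mathrm{Run}(I^-,a|_{I^-})$. Return if $I^+$ starts after $T$.
> 3. Restrict each $a_n$ to $I^+$, using the inputs observed in $I^-$. Let $X_n$ list the transmission probabilities and the throughput of the restricted rule.
> 4. Apply Lemma 3 to the $X_n$, conditionally on the inputs before $I$. Represent each support point by a rule that generates it, using the actual restriction for the realized point. This gives a mixed profile $\nu$ on $I^+$.
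> 5. Apply Theorem 1 to $\nu$ to obtain $\tilde a$. Call $\mathrm{Run}(I^+,\tilde a)$.

At scale $\tau$, about $\epsilon N\tau$ errors have accumulated and about $\tau$ loads must be restored. Lemma 3 changes about $\tau\sqrt{\epsilon N}$ rules. Every scale up to $1/\epsilon$ thus has the same cost per slot, which explains the logarithm.

## VI. Lower Bounds

In this section, $b^{\max}=2$ and there is one positive power, which costs two units. Hence $k=1$. A channel is either unusable or *good*, in which case a transmission succeeds with a fixed probability $\rho\in(0,1]$.

**Theorem 4.**

*(a) For all $T$, $R\ge1$ and $N\ge R+2$, some instance with an exact forecast has $\overline V-V^*\ge\frac\rho2\lfloor T/6\rfloor$.*

*(b) For $N=2R$ and $2/N\le\epsilon\le1/2$, some instance with error rate $\epsilon$ has $\Delta\ge\frac\rho6\sqrt{\epsilon/N}$.*

*(c) There is $c>0$ such that finding a schedule with throughput at least $V^*-c\rho T$ is NP-hard under exact forecasts, for every fixed rational $R/N\in(0,1)$.*

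*(d) For infinitely many $N$, some instance with an exact forecast has the following property. Every policy that samples rules independently from an optimal solution of Problem 1, and then only cancels requests, has throughput at most $\overline V-\rho T\sqrt N/16$.*

*Proof.* See Appendix E. ∎

**Remark 3.** For $N=2R\ge4$, $T\ge6$ and $\epsilon\le1/2$, parts (a) and (b) give a worst-case price of $\Omega(1/N+\sqrt{\epsilon/N})$. For bounded $k$, Theorem 3 matches this up to the factor $\log(2/\epsilon)$ on the second term. Under exact forecasts, the price is $\Theta(1/N)$ with no restriction on $k$. By part (c), the rate in (3) is then optimal up to $O(\log 2R)$ among efficient algorithms, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## VII. Conclusion

We have determined the price of decoupling EH devices as a function of forecast quality, up to the battery depth and a logarithm in the error term. Indivisible transmissions cost at most two packets per slot, and the square-root term is due to forecast errors. We do not know whether the logarithms in (3) and Theorem 3 are necessary, or whether the dependence on $k$ is optimal. We have not shown that Algorithm 1 runs in polynomial time.

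## Appendix

### A. Proof of Theorem 1

We use the Hobby–Rice theorem [14]: for integrable real functions $f_1,\ldots,f_T$ on an interval, there is a union $S$ of subintervals, with at most $T$ interior boundary points, such that $\int_Sf_t=\frac12\int f_t$ for all $t$.

An *ensemble of size $m$* is a list of $m$ rules per device, viewed as the uniform mixed profile. Let $\mathcal E$ have size $2m$, and pair up the rules of each device. Place the energy axes of the $mN$ pairs end to end in $[0,W)$, where $W=2mNTb^{\max}$. For a finite union of intervals $S\subseteq[0,W)$, splicing every pair gives an ensemble $\mathcal E_S$ of size $m$.

Let $\beta_t,\beta_t'$ be the transmission indicators of the two rules in a pair. Define
$$f_t(z)=\mathbb E\sum_{\text{pairs}}\frac{\beta_t-\beta'_t}{|I_{2t-1}|}\,\mathbb 1\{z\in I_{2t-1}\},\qquad \delta_t=\int_Sf_t-\frac12\int_0^Wf_t,\tag{4}$$
where empty intervals contribute zero.

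Idling is the cheapest action, so the transmission indicator of a splice is at most $\theta_{2t-1}\beta_t+(1-\theta_{2t-1})\beta'_t$. Summing over pairs and taking expectations gives
$$\ell_t(\mathcal E_S)\le\ell_t(\mathcal E)+\frac{\delta_t}m,\qquad \ell_t(\mathcal E_{S^c})\le\ell_t(\mathcal E)-\frac{\delta_t}m.\tag{5}$$

In a slot that is not split, $a_S$ and $a_{S^c}$ use the two original powers in some order. In a split slot, both use the cheaper one, and their combined reward falls by at most one. If $S$ has $c$ interior boundary points, Lemma 1 shows that at most $2c$ slots are split over all pairs. With (5), this yields
$$\frac{\Gamma(\mathcal E_S)+\Gamma(\mathcal E_{S^c})}2\ge\Gamma(\mathcal E)-\frac{c+\|\delta\|_1/2}{m}.\tag{6}$$

The Hobby–Rice theorem provides $S$ with $c\le T$ and $\delta=0$. The better of the two ensembles then loses at most $T/m$. Halving an ensemble of size $2^j$ down to size one loses at most $T(2^{1-j}+\cdots+\frac12+1)<2T$.

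Ensembles of size $2^j$ supported on the rules of $\mu$ approximate $\mu$ as $j\to\infty$. The score is continuous and there are finitely many profiles, so some profile attains the stated bound. Splicing a rule with itself returns that rule, which proves the last claim. ∎

### B. The Polynomial-Time Construction in Theorem 2

Under the stated assumptions, Problem 1 is a linear program in the occupation measures of the individual devices [20]. Its solution gives each device a randomized Markov policy. We sample a rule from it by drawing an action for every triple $(t,h,b)$.

Draw $m_0$ rules per device independently, where $m_0\in[N,2N)$ is a power of two. Each load of this ensemble has mean at most $R$ and variance at most $N/(4m_0)\le1/4$. Its expected score is therefore at least $\overline V-T/4$.

We halve an ensemble of size $2m$ in three steps.

*Estimation.* Replace the expectation in (4) by an average over $W^2$ fresh simulations, obtaining $\hat f=(\hat f_t)_t$. Each sampled function is constant on unit intervals and has coordinates in $[-1,1]$. Hence $\mathbb E\int\|f-\hat f\|_1\le WT/\sqrt{W^2}=T$.

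*Splitting, following [17].* Call $\int_K\|\hat f\|_1$ the mass of an interval $K$, and let $M$ be the total mass. Cut $[0,W)$ into $T$ intervals of equal mass, each with weight $x_K=\frac12$. Repeat the following $J=\lceil\log_2(1+M/T)\rceil$ times.

1. Bisect by mass each interval of fractional weight. Both halves inherit the weight.
2. While more than $T$ weights are fractional, move them along a linear dependence of the vectors $\int_K\hat f\in\mathbb R^T$ until one reaches $0$ or $1$.

The identity $\sum_Kx_K\int_K\hat f=\frac12\int\hat f$ is preserved. At the end, at most $T$ intervals are fractional, and each has mass at most one. Round their weights to the nearest integer, and let $S$ be the union of the intervals of weight one. Then $c\le T(J+1)$. Rounding and estimation each contribute at most $T/2$ to $\mathbb E\|\delta\|_1$.

*Selection.* Keep $\mathcal E_S$ or $\mathcal E_{S^c}$ according to a fair coin.

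By (5) and the fair coin, every expected load stays at most $R$. Hence $\mathbb EM\le2mRT$, and Jensen's inequality gives $\mathbb EJ\le\log_2(mR)+2.6$. By (6), the total expected loss of score is at most
$$\frac T4+T\sum_{i\ge0}2^{-i}(\log_2R+i+4.1)\le(2\log_2R+11)T.$$

The cut points are rational mass quantiles of polynomial bit length. Each final rule is a binary tree of splices with $m_0$ leaves. It is executed online by storing a virtual battery and the counters $U,D$ at each node. ∎

### C. Proof of Lemma 3

We may assume $\mathbb EX_n=0$. For a given realization, let $Z$ be the minimum of $\sum_n(1-\nu_n(X_n))$ over distributions $\nu_n$ whose means sum to zero. The laws of the $X_n$ are feasible for this linear program. It has $N+d$ equations, so a basic optimal solution has at most $d$ distributions that are not point masses. The count in the lemma is then at most $d+Z$.

Let $m_n(\lambda)=\min_{x\in\mathcal X_n}\lambda^{\mathsf T}x\le0$. Linear programming duality gives
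$$Z=\max_{\lambda\in\mathbb R^d}\sum_nz_n(\lambda),\qquad z_n(\lambda)=\min\{\lambda^{\mathsf T}X_n,\ 1+m_n(\lambda)\}.$$
Let $\psi_\lambda(x)$ be $\lambda^{\mathsf T}x$ clipped to $[-2,2]$. Put $\gamma_n(\lambda)=\mathbb E\psi_\lambda(X_n)$ and $w_n(\lambda)=\min\{1,\gamma_n(\lambda)^+\}$.

We always have $z_n\le\psi_\lambda(X_n)$. If $m_n\ge-2$, then $\psi_\lambda(x)\le\lambda^{\mathsf T}x$ on $\mathcal X_n$, so $w_n=0$. Thus $w_n>0$ implies $z_n\le-1$. Since $(1-w_n)\gamma_n\le w_n$, we obtain
$$z_n\le(1-w_n)\psi_\lambda(X_n)-w_n\le(1-w_n)\big(\psi_\lambda(X_n)-\gamma_n\big).$$

Let $X'_n$ be independent copies, let $\sigma_n$ be independent random signs, and set $\mathcal D=\{n:X_n\ne X'_n\}$. The functions $w_n$ are not random, so symmetrization gives
$$\mathbb EZ\le\mathbb E\sup_\lambda\sum_{n\in\mathcal D}\sigma_ng_n(\lambda),\qquad g_n(\lambda)=(1-w_n(\lambda))\big(\psi_\lambda(X_n)-\psi_\lambda(X'_n)\big).$$

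Condition on $X,X'$, with $\mathcal D$ nonempty, and let $P_n$ be the unconditional law of $X_n$. For $\phi=\psi_\lambda-\psi_{\lambda'}$,
$$|g_n(\lambda)-g_n(\lambda')|\le|\phi(X_n)|+|\phi(X_n')|+4\int|\phi|\,dP_n.$$
Let $Q$ be the uniform mixture, over $n\in\mathcal D$, of $P_n$ and the point masses at $X_n$ and $X'_n$. The Cauchy–Schwarz inequality gives
$$\|g(\lambda)-g(\lambda')\|_2\le\sqrt{54|\mathcal D|}\ \|\psi_\lambda-\psi_{\lambda'}\|_{L_2(Q)}.\tag{7}$$

We now use two standard results.

- The class $\{\psi_\lambda\}$ is a bounded monotone transform of a $d$-dimensional linear space, hence a VC-subgraph class of index at most $d+2$. For every $Q$ and $0<\eta\le4$, it has an $\eta$-cover in $L_2(Q)$ of size at most $(C_1/\eta)^{C_1d}$ [21, Theorem 2.6.7 and Lemmas 2.6.15, 2.6.18].
- For a bounded set $\mathcal G$ containing $0$, Dudley's inequality bounds $\mathbb E\sup_{g\in\mathcal G}\sigma^{\mathsf T}g$ by an absolute constant times $\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta$. Here $\mathcal N$ is the Euclidean covering number of $\mathcal G$ [21, Corollary 2.2.8].

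Since $g(0)=0$, these results and (7) bound the conditional expectation by $O(\sqrt{|\mathcal D|d})$. Finally, $\mathbb E|\mathcal D|\le2qN$, and Jensen's inequality completes the proof. ∎

### D. Proof of Theorem 3

*Case 1: $\epsilon N\le1$.* A feasible sequence of powers for one input sequence can be replayed on another. We idle where the channels differ and cancel unaffordable requests. Cut the horizon after each slot in which the inputs differ. The first stretch is affordable, and each later stretch is affordable from a full battery. By Lemma 2, each differing slot costs at most $k+1$ packets.

Run an optimal mixed profile on simulated inputs and replay it on the forecast. No load increases, so the relaxed value of the forecast instance is at least $\overline V-(k+1)\epsilon NT$. By (2), that instance has a schedule satisfying C1 within $2T$ of this value. Replay this schedule on the real inputs. The total loss is at most
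$$2T+2(k+1)\epsilon NT\le2T+4kT\sqrt{\epsilon N}.$$

*Case 2: $\epsilon N>1$.* We analyze the policy of Section V-B, treating three sources of loss.

*Scores.* The scores of the initial block profiles sum to at least $\overline V-2T$. Consider a call $\mathrm{Run}(I,a)$ and condition on the inputs before $I$, which determine $a$. The vector $X_n$ depends only on the inputs of device $n$ in $I^-$. In particular, it is unaffected by the recursive call on $I^-$. So Lemma 3 applies with $d\le2\tau$ and $q=\min\{1,\epsilon\tau\}$.

For every realization in $I^-$, the loads and throughput of $\nu$ equal those that $a$ has in $I^+$ before the inputs in $I^-$ are revealed. Theorem 1 gives
$$\Gamma_{I^-}(a|_{I^-})+\Gamma_{I^+}(\tilde a)\ge\Gamma_I(a)-2\tau.$$
At most $T/\tau$ calls with half-length $\tau$ reach step 3. Each scale therefore loses at most $2T$ in score.

*Truncation.* In a one-slot call, the transmission indicators are conditionally independent, and each has variance at most $\epsilon$. As in (1), the expected requested reward minus $\mathbb E(|\Omega_t|-R)^+$ is at least the score minus $\frac12\sqrt{\epsilon N}$.

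*Unaffordable requests.* For each device, mark the boundaries between blocks. Also mark both ends of every $I^+$ on which steps 4 and 5 changed its rule. Between consecutive marks, its requests come from a single rule, namely the one assigned on the smallest such interval or block containing them. They are therefore affordable from a full battery. Before the first mark, they are affordable from the true initial level. By Lemma 2, each mark costs at most $k$ packets.

Block boundaries cost at most $kNT/\tau_0\le kT$. Theorem 1 leaves point masses unchanged, so a call changes at most $2\tau+C_0\sqrt{2qN\tau}$ rules in expectation.

Summing over $\tau=1,2,4,\ldots,\tau_0/2$ gives
$$\frac{\overline V-V^*}{T}\le2+k+\frac{\sqrt{\epsilon N}}2+\sum_\tau\Big(2+4k+2kC_0\sqrt{2N\min\{\epsilon,1/\tau\}}\Big).$$
Since $\epsilon N>1$, the number of scales is at most
$$\log_2(2N)=\log_2(2/\epsilon)+\log_2(\epsilon N)\le3\sqrt{\epsilon N}\log_2(2/\epsilon).$$
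Moreover, $\sum_\tau\sqrt{\min\{\epsilon,1/\tau\}}\le\sqrt\epsilon\,(\log_2(2/\epsilon)+4)$. Dividing by $N$ proves the theorem. ∎

### E. Proof of Theorem 4

All batteries start full. A *steady* device harvests two units in every slot. An *alternating* device has a list of slots, called opportunities, in which its channel is good and it harvests one unit. In other slots it can neither transmit nor harvest. It can use exactly those sets of opportunities that contain no two consecutive ones.

*A graph construction.* Given a graph $G$ without isolated vertices, create one slot per edge and one alternating device per vertex. The opportunities of a vertex $v$ of degree $d_v$ are its edge slots, with a new private slot inserted between each two successive ones. The device sends $d_v$ packets only if it uses all its edge slots. Otherwise it sends at most $d_v-1$, which its private slots achieve.

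Add $R-1$ steady devices with good channels, and give all remaining devices unusable channels. If two vertex devices share a slot, one can be replaced by an idle steady device without loss. After all such replacements, the vertices that use all their edge slots form an independent set. Thus
$$V^*=\rho\Big[(R-1)T+\sum_v(d_v-1)+\alpha(G)\Big],\tag{8}$$
where $\alpha(G)$ is the independence number. In Problem 1, each vertex can use all its edge slots or all its private slots with probability $\frac12$ each. This replaces $\alpha(G)$ by half the number of vertices.

*(a)* A triangle takes six slots and has a gap of at least $\rho/2$. Repeat it $\lfloor T/6\rfloor$ times with the same three devices. Each harvests two units at its last opportunity in every repetition, so that it starts the next one full.

*(b)* Use $2R$ steady devices. Independently in each slot, $R$ of them have a good channel with probability $1-\epsilon$, and the others with probability $\epsilon$. Let $R+\xi$ be the number of good channels in a slot. Then $\overline V=\rho RT$ and $V^*=\rho T(R-\frac12\mathbb E|\xi|)$.

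Put $s=\mathbb E\xi^2=N\epsilon(1-\epsilon)\ge1$. We have $\mathbb E\xi^4\le3s^2+s\le4s^2$. Hölder's inequality gives $\mathbb E|\xi|\ge s^{3/2}/(\mathbb E\xi^4)^{1/2}\ge\sqrt s/2$. The claim follows from $s\ge\epsilon N/2$.

*(c)* For some $\gamma>0$, it is NP-hard to find an independent set of size at least $(1-\gamma)\alpha(G)$ in a cubic graph [22]. A cubic graph on $n$ vertices gives $T=7n/2$ and $\alpha(G)\ge n/4=T/14$. By the argument for (8), a schedule within $\gamma\rho T/14$ of optimal yields such a set. Steady and unusable devices give any prescribed ratio $R/N$.

*(d)* Let $s\ge2$, $N=2^s-1$ and $R=2^{s-2}$. Index $N$ alternating devices and $N$ *main* slots by the nonzero vectors of $\mathbb F_2^s$. Let $A_{jn}\in\{0,1\}$ be the inner product of $j$ and $n$ over $\mathbb F_2$. Every row and column of $A$ has $2R$ ones. Over the reals, $A^{\mathsf T}A=R(\mathrm I+\mathbf 1\mathbf 1^{\mathsf T})$, so $A$ is invertible.

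Put a spare slot after each main slot, so that $T=2N$. The opportunities of device $n$ are the main slots $j$ with $A_{jn}=1$, together with the spare slots following all but the last of them. The device sends $2R$ packets if it uses all its main slots, and at most $2R-1$ otherwise.

Let $x_n$ be the probability of the former event. The load constraints imply $Ax\le R\mathbf 1$, and hence $\sum_nx_n\le N/2$. The relaxed throughput is therefore at most $\rho N(2R-\frac12)$. Choosing all main slots or all spare slots with probability $\frac12$ each attains this value.

Every optimal solution thus satisfies $Ax=R\mathbf 1$, which forces $x_n=\frac12$ for all $n$. Under independent sampling, each main slot receives at least $\mathrm{Bin}(2R,\frac12)$ requests. Its expected number of cancellations is at least
$$\frac R2\binom{2R}{R}4^{-R}\ge\frac{\sqrt R}4.$$
Summing over the $T/2$ main slots and using $R\ge N/4$ proves the claim. ∎
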